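# The Finite-Step Bias of SGD toward Riemannian-Flat Minima: Sharp Basin Masses at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) is often said to prefer flat minima. Ahmed, Sarmah and Dutta proposed a precise form of this belief: under Fisher-structured noise, the diffusion approximation of SGD should give each basin a stationary mass proportional to $\det(G^{-1}\nabla^2L)^{-1/2}$. That formula concerns continuous time, and it fails in general unless the metric of the update matches the noise. We determine the basin masses of the discrete iteration with Gaussian noise, both for natural-gradient SGD with an arbitrary Fisher metric and for plain SGD with nearly constant isotropic noise. The result is uniform in the batch size $B$ as the learning rate $\eta$ tends to zero. For matched noise, it gives logarithmic mass ratios with error $o(\eta B)$, although the mixing time is exponentially large. The finite step penalizes each minimum by $\eta/4$ times its Riemannian sharpness and by $\eta B/3$ times the squared Hessian integrated along its escape path, with a further Ricci curvature term. The determinant formula therefore holds when $\eta B\to0$, and this condition is sharp. When $\eta B\to\infty$, flatter basins of equal loss are preferred exponentially.

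## 1 Introduction

When a loss has several equally good minima, one would like to know how SGD divides its time among them. Ahmed, Sarmah and Dutta [1] studied this question through the diffusion

$$d\theta=-\nabla L\,dt+\sqrt{\eta/B}\;G(\theta)^{1/2}dW_t, \tag{1}$$

where $G$ is the Fisher Information Matrix (FIM). Their Theorem 1 asserts a Gibbs stationary law, basin masses proportional to $\det(G^{-1}\nabla^2L)^{-1/2}$, and a preference for small Riemannian sharpness $\mathcal S_R=\operatorname{tr}(G^{-1}\nabla^2L)$.

Three difficulties remain. First, the assertion is false for general $G$ (Section 3.3), and the later paper [2] replaces it by a formula containing undetermined peak densities. Second, even where it is true, the mass ratio does not grow with $B/\eta$ and does not involve the trace $\mathcal S_R$. Third, SGD takes finite steps. Transitions between basins take exponentially long, so standard discretization bounds do not transfer basin masses from a diffusion to the algorithm.

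In this paper we analyze the discrete Gaussian iteration directly. If two minima $a,b$ of equal loss are joined by a separating saddle, and the noise matches the metric, our result implies

$$\frac{\pi(\mathcal B_a)}{\pi(\mathcal B_b)}=(1+o(1))\sqrt{\frac{\det(G^{-1}\nabla^2L)(b)}{\det(G^{-1}\nabla^2L)(a)}}\;\exp\Big(\frac{\eta B}{3}\big(Q_b-Q_a+o(1)\big)\Big).$$

Here $\pi(\mathcal B_a)$ is the stationary mass of the basin of $a$, and $Q_a$ measures the sharpness of the path from the saddle to $a$.

### Contributions

- We compute the leading finite-step correction to basin masses, uniformly over $B\ge1$ (Theorem 1). Zero training loss is not assumed, and the Fisher metric may vary arbitrarily for the natural-gradient update.
- We prove an exponential preference for flat basins that the limiting diffusion does not have (Corollary 1).
- We find the range of validity of the determinant formula, including how slowly the noise of plain SGD must vary (Corollary 2).

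To our knowledge, earlier work gives neither this uniform expansion nor the threshold $\eta B\asymp1$.

## 2 Related Work

### 2.1 Flat Minima and SDE Analyses of SGD

Dinh et al. [3] showed that Euclidean sharpness depends on the parametrization, which motivated the definition of $\mathcal S_R$ in [1]. Jastrzębski et al. [4] derived the determinant formula for a diffusion with constant isotropic noise. Xie et al. [5] argued for an exponential flatness preference caused by curvature-dependent noise. Our effect is present even for constant noise. It also differs from implicit gradient regularization [6], whose penalty vanishes at critical points. The update we study combines the natural gradient [7] with Riemannian SGD [8].

### 2.2 Large Deviations and Metastability

The closest result on basin masses of discrete SGD is that of Azizian et al. [9], which builds on Freidlin–Wentzell theory and its discrete version [10]. They allow much more general noise than we do and determine logarithmic masses with error $o(1/\eta)$ at fixed batch size. For matched Gaussian noise our error at fixed batch size is $o(\eta)$.

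Bouchet and Reygner [11] predicted sharp transition times for irreversible diffusions. Nectoux [12] recently proved their formula for a class of double wells. Both works concern continuous time. Reimann and Talkner [13] studied weak-noise invariant densities of one-dimensional maps.

### 2.3 Discretization Bias

At fixed temperature, invariant measures of Euler schemes can be expanded in the step size [14]. In flat space, Laplace's method applied to the first coefficient suggests our $\mathcal S_R$ term, but the expansion does not control the remainder at low temperature. Nonasymptotic bounds such as [15, 16] involve functional-inequality constants that are exponentially large in $B/\eta$ for multi-well losses. This obstacle is discussed in [9].

### 2.4 Time Reversal

Our proof borrows several ideas. The likelihood ratio between a step and its reversal underlies the Metropolis-adjusted Langevin algorithm [17]. Its accumulated logarithm is known as shadow work [18] or numerical entropy production [19]. Relating occupation ratios to dissipation along connecting paths is an idea from statistical physics [20, 21], and the effect of uneven noise goes back to Landauer [22]. To leave saddles we adapt the thin-region argument of Jin et al. [23].

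## 3 Methodology

### 3.1 Problem Setup

Let $\Theta$ be $\mathbb R^d$, or any connected $d$-dimensional manifold without boundary, with a smooth complete metric $G$. Norms, volume and covariant derivatives refer to $G$. Write $X=G^{-1}\nabla L$ for the Riemannian gradient, $H$ for the Riemannian Hessian as an operator, and $\varphi_t$ for the flow of $-X$.

Put $\varepsilon=\eta/B$. We study

$$\theta_{k+1}=\exp_{\theta_k}(v_k),\qquad v_k=-\eta X(\theta_k)+w_k,\qquad w_k=\sqrt{\eta\varepsilon}\,\xi_k. \tag{2}$$

Given the past, $\xi_k$ is a centered Gaussian tangent vector with covariance $(I-\sigma M(\theta_k))^{-1}$. The symmetric tensor $\sigma M$ measures the mismatch between noise and metric. There are two main cases.

**Natural-gradient SGD.** If $G$ is the FIM and $\sigma=0$, then (2) is the geodesic natural-gradient update with gradient noise $\mathcal N(0,G/B)$. This noise law is exact for the regression model $\mathcal N(f(\theta),I)$ with $B$ fresh unit-covariance Gaussian observations per step.

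**Plain SGD.** If $G=gI$ is constant on $\mathbb R^d$, then (2) is ordinary SGD with learning rate $\eta/g$ and slowly varying noise covariance $g(I-\sigma M)^{-1}/B$.

Let $\pi^0\propto e^{-2L/\varepsilon}\,d\mathrm{vol}$ be the Gibbs law, and let $\mathcal B_a$ be the basin of attraction of a nondegenerate minimum $a$. Laplace's method gives

$$\frac{\pi^0(\mathcal B_a)}{\pi^0(\mathcal B_b)}=(1+o(1))\,e^{-2(L(a)-L(b))/\varepsilon}\sqrt{\frac{\det H(b)}{\det H(a)}}. \tag{3}$$

Since $H=G^{-1}\nabla^2L$ at critical points, this is the determinant formula of [1] when the losses are equal.

### 3.2 Riemannian Sharpness and Path Sharpness

Set $\mathcal S_R=\operatorname{tr}H$. A saddle $z$ of index one has two descending flow lines, which we call its *branches*. Along a branch from $z$ to a minimum $a$, parametrized by flow time, define

$$Q(a,z)=\int|HX|^2dt,\quad R(a,z)=\int\operatorname{Ric}(X,X)\,dt,\quad D(a,z)=\int\langle MX,X\rangle\,dt.$$

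The integrals converge because $\int|X|^2dt=L(z)-L(a)$. The *path sharpness* $Q$ is thus the barrier height times an average of $|He|^2$, where $e=X/|X|$. All these quantities are invariant under reparametrization.

### 3.3 Why the Noise Must Match the Metric

In this subsection norms are Euclidean. Suppose that (1) has stationary density proportional to $\psi e^{-cL/\varepsilon}$ along a sequence $\varepsilon\to0$, with $c>0$ and smooth $\psi>0$ fixed. The coefficient of $1/\varepsilon$ in the Fokker–Planck equation gives
$$\tfrac c2\,\nabla L^\top G\,\nabla L=|\nabla L|^2.$$
Hence $G=(2/c)I$ at every nondegenerate critical point.

The failure for other $G$ can be exponential. In one dimension the stationary density of (1) is proportional to $G^{-1}\exp(-\frac2\varepsilon\int L'/G)$. Take a double well with minima $a<b$ of equal loss, and let $G$ increase strictly between them. Then $\int_a^bL'/G>0$, so $a$ is exponentially preferred whatever the two curvatures are. A general theorem that retains the determinant formula must therefore restrict the noise or precondition the update, as (2) does.

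## 4 Theoretical Framework

### 4.1 Setup: Assumptions and Scales

**Assumption 1 (Smoothness and Confinement).** The loss $L\ge0$ is smooth, has compact sublevel sets, and satisfies $\|H\|\le K$ and $\int e^{-L}d\mathrm{vol}<\infty$. Outside a compact set, $|X|$ is bounded away from zero.

**Assumption 2 (Noise Structure).** The tensor $M$ is fixed, smooth and compactly supported. Moreover $B\ge1$ and $0\le\sigma\le\eta$.

**Assumption 3 (Generic Barriers).** All critical points are nondegenerate. A critical point that is not a local minimum is the only critical point at its level. Both branches of every index-one saddle end at local minima.

Call an index-one saddle $z$ *separating* if its branches lie in different components of $\{L<L(z)\}$. By elementary Morse theory, components of sublevel sets appear at minima and merge exactly at separating saddles. These saddles are therefore the edges of a tree on the minima. Deleting the edge $z$ splits the minima into two classes, and every continuous path between the classes reaches height at least $L(z)$.

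We use the scales

$$\kappa=\frac{\eta^2+\sigma}{\varepsilon},\quad \delta=\eta^{3/4},\quad \mu=\eta^{7/8},\quad \Lambda=\frac\delta\varepsilon,\quad J=\lceil1/\eta\rceil,\quad N=2J\lceil\Lambda\rceil.$$

Time is divided into *blocks* of $J$ steps. All limits are as $\eta\to0$, uniformly in $B$ and $\sigma$. Positive constants $c,C$ may change from line to line and do not depend on $\eta,B,\sigma$. Since $\varepsilon\le\eta$ and $\Lambda\ge\varepsilon^{-1/4}$,

$$\eta\le\kappa,\qquad \kappa+\mu/\varepsilon+\log(1/\varepsilon)=o(\Lambda). \tag{4}$$

In particular, factors $\varepsilon^{-C}$ and $e^{C\kappa}$ can be absorbed into $e^{-c\Lambda}$.

Fix a small $\rho>0$. The *core* $U_a$ is the component of $\{L<L(a)+\rho^2\}$ containing the minimum $a$. Put
$$U=\bigcup_aU_a,\qquad \zeta_j=\min\{k\ge j:\theta_k\in U\}.$$
Constants may depend on $\rho$, with one exception: $\beta$ denotes any quantity with $|\beta|\le(C\rho+o(1))\kappa$, where this $C$ is independent of $\rho$.

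Finally, let $\mathcal K=\{L\le L^*\}$, where $L^*$ exceeds all critical values by at least one. Then $|X|\ge c$ off $\mathcal K$. Taylor's formula and $L\ge0$ give $|X|^2\le2KL$ everywhere.

### 4.2 Lemma 1: Time Reversal of the Iteration

A *step* $(x,v)$ is the geodesic $x_t=\exp_x(tv)$, $0\le t\le1$. Its reversal is $(x_1,-\dot x_1)$. Define the finite measure

$$d\nu=\det(I-\sigma M)^{-1/2}\exp\Big(-\frac{2L}\varepsilon+\frac\eta{2\varepsilon}\langle(I-\sigma M)X,X\rangle\Big)d\mathrm{vol}.$$

Started from $\nu$, the first step has density $(2\pi\eta\varepsilon)^{-d/2}e^{-A/\varepsilon}$ on the tangent bundle, where

$$A(x,v)=2L(x)+\Big\langle(I-\sigma M)v,\;X+\frac v{2\eta}\Big\rangle. \tag{5}$$

Put
$$\tau(x,v)=\frac{A(x,v)-A(x_1,-\dot x_1)}{\varepsilon},\qquad \Sigma_k=\sum_{i<k}\tau(\theta_i,v_i).$$
For a finite path $\omega$, let $\Sigma(\omega)$ be this sum over all its steps and let $\bar\omega$ be its reversal. Then $\Sigma(\bar\omega)=-\Sigma(\omega)$. Let $\mathbb F$ be the sum over $n\ge0$ of the laws of the first $n$ steps started from $\nu$.

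**Lemma 1 (Time Reversal).** *For small $\eta$, the chain has a unique stationary law $\pi$. Let $h$ be any positive multiple of $d\pi/d\nu$. For every measurable $\phi\ge0$ and every $j\ge0$,*

$$\int\phi(\bar\omega)\,d\mathbb F=\int\phi(\omega)e^{\Sigma(\omega)}d\mathbb F, \tag{6}$$

$$h(y)=\mathbb E_y\big[e^{\Sigma_{\zeta_j}}h(\theta_{\zeta_j})\big]\quad\text{for almost every }y. \tag{7}$$

*For all steps,*

$$\varepsilon\tau=-2\sigma\langle MX,v\rangle+O(|v|^2). \tag{8}$$

*For $x$ in a compact set and $|v|\le1$,*

$$\varepsilon\tau=-2\sigma\langle MX,v\rangle+\tfrac16T(v,v,v)+O(\sigma|v|^2+|v|^4), \tag{9}$$

*where $T$ is the symmetrization of $\nabla^3L+(3\sigma/\eta)\nabla M$.*

*Proof.* **Step 1: Stationary law.** Taylor's formula gives
$$\mathbb E_xL(\theta_1)-L(x)\le-\tfrac\eta2|X|^2+C\eta\varepsilon.$$
The chain is Feller, so Foster's criterion yields a stationary law and almost sure return to $\mathcal K$ [24]. Each exponential map is onto, and its critical points form a null set. Every transition law is therefore equivalent to volume. It follows that $\pi$ is unique, ergodic and equivalent to $\nu$. The one-step probability of entering $U$ has a positive minimum on $\mathcal K$, so each $\zeta_j$ is almost surely finite.

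**Step 2: Reversal.** The geodesic flow and the map $v\mapsto-v$ preserve Liouville measure. This proves (6) for one step, and induction with the Markov property proves it for every length. For (7), take the two-sided stationary chain and decompose it according to its last visit to $U$ at or before time $-j$. Then apply (6) to the path from that visit to time zero.

**Step 3: Expansion.** Along the step put $\ell(t)=L(x_t)$, $m_1(t)=\langle MX,\dot x_t\rangle$ and $m_2(t)=\langle M\dot x_t,\dot x_t\rangle$. By (5),

$$\varepsilon\tau=\big[\ell'(0)+\ell'(1)-2\ell(1)+2\ell(0)\big]+\frac\sigma{2\eta}\big(m_2(1)-m_2(0)\big)-\sigma\big(m_1(0)+m_1(1)\big).$$

The bracket equals both $\int_0^1(2t-1)\ell''dt$ and $\int_0^1t(1-t)\ell'''dt$. Also $|m_1'|+|m_2|\le C|v|^2$. The first form gives (8), and the second gives (9). ∎

We also need a regularity property of one step. For $x$ in a compact set, cut off $v$ smoothly below the injectivity radius. This splits the law of $\theta_1$ into a part of mass at most $e^{-\Lambda}$ and a density that is bounded, together with its $x$-derivative, by $\varepsilon^{-C}$. Thus

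$$\|\mathbb P_x(\theta_1\in\cdot)-\mathbb P_{x'}(\theta_1\in\cdot)\|_{\rm TV}\le\varepsilon^{-C}\operatorname{dist}(x,x')+2e^{-\Lambda}. \tag{10}$$

### 4.3 Lemma 2: Typical Runs

Write $X_i=X(\theta_i)$, and define

$$u=\frac\eta2\mathcal S_R+\frac{\eta^2}{6\varepsilon}\langle HX,X\rangle,\qquad r=\frac{\eta^2}{3\varepsilon}|HX|^2-\frac\eta3\operatorname{Ric}(X,X)+\frac{2\sigma}\varepsilon\langle MX,X\rangle.$$

On compact sets, $u$ is $C\kappa$-Lipschitz and $|r|\le C\kappa|X|^2$.

**Lemma 2 (Typical Runs).** *For every starting point $y\in\mathcal K$, the following hold with probability at least $1-e^{-c\Lambda}$, uniformly over the first $N$ steps.*

*(a) We have $|v_k|\le2\eta^{7/8}$ and*
$$L(\theta_k)-L(y)+\eta\sum_{i<k}|X_i|^2=o(1).$$
*Moreover $\operatorname{dist}(\theta_{k+j},\varphi_{j\eta}\theta_k)=o(1)$ for $j\le J$.*

*(b) We have*
$$\Sigma_k=u(\theta_k)-u(y)+\eta\sum_{i<k}r(\theta_i)+o(\kappa).$$
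*In particular $|\Sigma_k|\le C\kappa$.*

*(c) We have $\zeta_1\le N/2$.*

We call such runs *typical*.

*Proof.* We repeatedly discard events of probability at most $e^{-c\Lambda}$. By (4), we may discard $\varepsilon^{-C}$ such events.

**Step 1: Energy and tracking.** Chernoff bounds give $|\xi_k|^2\le\Lambda$ for $k<N$. They also bound $\sum|\xi_k|^2$ by $C(J+\Lambda)$ on each block and by $CN$ on the whole run. Hence

$$|w_k|\le\eta^{7/8},\qquad \sum_{\rm block}|w_k|\le C,\qquad \sum_{k<N}|w_k|^2\le C\delta. \tag{11}$$

For adapted tangent vectors $b_i$ and $t>0$, the exponential supermartingale with parameter $t/\varepsilon$ gives

$$\Big|\sum_{i<k}\langle b_i,w_i\rangle\Big|\le t\eta\sum_{i<k}|b_i|^2+\frac\delta t\quad\text{for all }k, \tag{12}$$

except with probability $2e^{-\Lambda}$. Take $b_i=X_i$ and $t=\sqrt\delta$. Taylor's formula yields

$$L(\theta_k)-L(y)+\eta\sum_{i<k}|X_i|^2=O(\sqrt\delta)\Big(1+\eta\sum_{i<k}|X_i|^2\Big).$$

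Since $L\ge0$, we obtain $\eta\sum|X_i|^2\le C$, $\sum|v_i|^2\le C\delta$, and the first two claims of (a). The run stays in the compact set $\{L\le L^*+1\}$. All martingales below are stopped on leaving this set.

For a fixed smooth function $f$,

$$f(\theta_k)-f(\theta_j)+\eta\sum_{j\le i<k}df(X_i)=\sum_{j\le i<k}df(w_i)+O(\delta). \tag{13}$$

By (12) with $t=\sqrt\delta$, the right side is $O(\sqrt\delta)$ if $k-j\le J$ or if $|df|\le C|X|$. Taking $t=\sqrt\varepsilon$ shows that it is $O(\delta/\sqrt\varepsilon)$ in all cases. Apply (13) to the coordinates of an embedding of $\Theta$ in Euclidean space. Gronwall's inequality then gives the last claim of (a).

**Step 2: Summing the likelihood ratios.** Insert $v_i=-\eta X_i+w_i$ into (9). The remainders sum to $O(\sigma\delta+\eta^{7/4}\delta)$. By (12), the terms linear in $w_i$ sum to $O((\sigma+\eta^2)\sqrt\delta)$.

The quadratic and cubic terms in $w_i$ are
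$$-\tfrac12\eta^2\varepsilon\,T(X_i,\xi_i,\xi_i)\qquad\text{and}\qquad\tfrac16(\eta\varepsilon)^{3/2}T(\xi_i,\xi_i,\xi_i).$$
Let $Y_i$ be $T(X_i,\xi_i,\xi_i)$ minus its conditional mean, and let $Y_i'=T(\xi_i,\xi_i,\xi_i)1_{\{|\xi_i|^2\le\Lambda\}}$. Both are conditionally centered. By $e^s\le1+s+s^2e^{|s|}$, their conditional moment generating functions are at most $e^{Ct^2}$, for $|t|\le c$ and $|t|\le c\Lambda^{-1/2}$ respectively.

Each partial sum is therefore at most $CtN+\Lambda/t$ in absolute value. Choosing $t=c\sqrt\eta$ and $t=c\min(\sqrt\eta,\Lambda^{-1/2})$ gives

$$\Big|\sum Y_i\Big|\le C\Lambda\eta^{-1/2},\qquad\Big|\sum Y_i'\Big|\le C\big(\Lambda\eta^{-1/2}+\Lambda^{3/2}\big).$$

Both contribute $O(\eta^{9/4})$ to $\varepsilon\Sigma_k$.

The Ricci identity $\operatorname{div}H=d\mathcal S_R+\operatorname{Ric}(X,\cdot)$ shows that the symmetrization of $\nabla^3L$ has trace
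$$\alpha=\tfrac13(d\mathcal S_R+2\operatorname{div}H)=d\mathcal S_R+\tfrac23\operatorname{Ric}(X,\cdot).$$
Thus $T(X_i,\xi_i,\xi_i)$ has conditional mean $\alpha(X_i)+O(\sigma/\eta)$. The last error contributes $O(\sigma\delta)$ in total. The $\nabla M$ part of $\eta^3T(X_i,X_i,X_i)$ contributes $O(\sigma\eta)$. Altogether,

$$\Sigma_k=\eta\sum_{i<k}\Big[\frac{2\sigma}\varepsilon\langle MX,X\rangle-\frac{\eta^2}{6\varepsilon}\nabla^3L(X,X,X)-\frac\eta2\alpha(X)\Big](\theta_i)+o(\kappa).$$

Now apply (13) twice. For $f=\langle HX,X\rangle$ we have $|df|\le C|X|$ and
$$df(X)=\nabla^3L(X,X,X)+2|HX|^2.$$
For $f=\mathcal S_R$, the error after multiplication by $\eta$ is $O(\eta\delta/\sqrt\varepsilon)=O(\eta^{1/4}\kappa)$. These two substitutions give (b).

**Step 3: Leaving saddles.** Use normal coordinates on a ball of small radius $\rho_1$ around a critical point $p$. Write $\xi_k=\Gamma(\theta_k)\chi_k$, where the $\chi_k$ are independent standard normal vectors and $\Gamma$ is the square root of the coordinate covariance. The derivative of $\Gamma$ is $O(\rho_1+\sigma)$.

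We may assume that the vectors $\sqrt{\eta\varepsilon}\chi_k$ also satisfy (11). For fixed $\chi_k$, the one-step map then has Jacobian
$$I-\eta H(p)+O\big((\rho_1+o(1))(\eta+\sqrt{\eta\varepsilon}|\chi_k|)\big).$$
Consequently, if two runs with the same $\chi_k$ stay in the ball during a block, their difference $e$ is transformed into

$$e'=\big(\exp(-H(p))+O(\rho_1)+o(1)\big)e. \tag{14}$$

Suppose that $p$ is not a minimum. Split $e=e^u+e^s$ into the negative and positive eigenspaces of $H(p)$. For small $\rho_1$, (14) preserves the cone $|e^u|\ge|e^s|$ and expands $|e^u|$ there by a fixed factor.

Fix the future $\chi_k$. The starting points that stay in the ball for $n$ blocks then meet each line in a fixed unstable direction in a set of diameter at most $Ce^{-cn}$. Their volume is therefore at most $Ce^{-cn}$. By the density bound preceding (10), a stay of $n$ blocks beginning at a given positive time has probability at most $\varepsilon^{-C}e^{-cn}+e^{-c\Lambda}$.

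Choose $\rho_1$ so that the balls around minima lie in $U$. By (a), a block containing a point outside all the balls contributes at least $c$ to $\eta\sum|X_i|^2$. There are thus at most $C$ such blocks. Among the first $\lceil\Lambda\rceil$ blocks, at least $c\Lambda$ consecutive ones lie in a single ball. Except with probability $e^{-c\Lambda}$, its center is a minimum. This proves (c). ∎

### 4.4 Lemma 3: Atypical Runs Carry Little Weight

**Lemma 3 (Exponential Moment).** *For all $y\in\Theta$ and $0\le j\le N$,*

$$\mathbb E_y e^{2\Sigma_{\zeta_j}}\le e^{\mu L(y)/\varepsilon+o(\Lambda)}. \tag{15}$$

*Consequently, if $y\in\mathcal K$ and $\mathbb P_y(E)\le e^{-c\Lambda}$, then $\mathbb E_y[e^{\Sigma_{\zeta_j}}1_E]\le e^{-c\Lambda/3}$.*

*Proof.* For $x\in\mathcal K$, (8) and (9) give

$$\tau\le-\frac{2\sigma}\varepsilon\langle MX,w\rangle+\frac{C\eta^2}\varepsilon|X|^2+C\eta|\xi|^2\big(\eta+\min(1,\eta|\xi|)\big).$$

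The last term $Z$ is bounded by both $C\eta|\xi|^2$ and $C\eta^2(|\xi|^2+|\xi|^3)$. Hence $\mathbb Ee^{16Z}\le1+16\,\mathbb E[Ze^{16Z}]\le1+C\eta^2$. By Cauchy–Schwarz and Gaussian integration,

$$\mathbb E_xe^{8\tau}\le\exp\big(C\eta^2|X|^2/\varepsilon+C\eta^2\big).$$

Off $\mathcal K$, (8) gives the same bound with $C\eta$ in place of $C\eta^2$. This term can be absorbed into the first, since $|X|\ge c$ and $\eta\le\eta^2/\varepsilon$. Taylor's formula similarly gives

$$\mathbb E_xe^{2\mu(L(\theta_1)-L(x))/\varepsilon}\le\exp\big(-\mu\eta|X|^2/\varepsilon+C\mu\eta\big).$$

Since $\eta=o(\mu)$, Cauchy–Schwarz yields

$$\mathbb E_xe^{4\tau+\mu(L(\theta_1)-L(x))/\varepsilon}\le e^{C\mu\eta1_{\mathcal K}(x)}.$$

Let $n_k$ count the visits to $\mathcal K$ before time $k$. Then $\exp(4\Sigma_k+\mu L(\theta_k)/\varepsilon-C\mu\eta n_k)$ is a supermartingale.

Lemma 2(c) and the strong Markov property give $\mathbb P_y(n_{\zeta_j}>(i+1)N)\le e^{-ci\Lambda}$. As $\mu\eta N=o(\Lambda)$, it follows that $\mathbb E_ye^{C\mu\eta n_{\zeta_j}}\le e^{o(\Lambda)}$. Optional stopping and Cauchy–Schwarz prove (15). The last assertion follows from Cauchy–Schwarz and (4). ∎

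### 4.5 Theorem 1: Basin Masses of the Discrete Iteration

**Theorem 1 (Finite-Step Bias Toward Riemannian Flatness).** *Under Assumptions 1–3, put $\kappa=\eta B+\sigma B/\eta$. As $\eta\to0$, the following hold uniformly in $B\ge1$ and $0\le\sigma\le\eta$.*

*(i) We have $\|\pi-\pi^0\|_{\rm TV}\le C\kappa$.*

*(ii) If a separating saddle $z$ joins the minima $a$ and $b$, then*

$$\log\frac{\pi(\mathcal B_a)}{\pi(\mathcal B_b)}=\log\frac{\pi^0(\mathcal B_a)}{\pi^0(\mathcal B_b)}-\Phi(a,z)+\Phi(b,z)+o(\kappa), \tag{16}$$

*where*

$$\Phi(a,z)=\frac\eta4\,\mathcal S_R(a)+\frac{\eta B}3\,Q(a,z)-\frac\eta3\,R(a,z)+\frac{2\sigma B}\eta\,D(a,z).$$

*Summing (16) along the tree gives the mass ratio of any two basins.*

*Proof.* **Step 1: Normalization.** We first show that $h$ is bounded on $U$. Write (7) with $j=1$ as $h=\mathsf P_1h+\mathsf P_2h$ on $U$. Here $\mathsf P_1$ retains first steps shorter than a fixed small radius, and $\mathsf P_2$ retains the others.

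By the Markov property and (7) with $j=0$,
$$\mathsf P_1h(y)=\mathbb E_y[e^\tau h(\theta_1);\ v_0\text{ short}].$$
This is bounded because $h$ is locally integrable.

By Lemma 3, $\mathsf P_2$ has norm below one on $L^\infty(U)$. By (6), its norm on $L^1(U,\nu)$ is at most the largest probability of returning to $U$ by a long step. This is below one by Lemma 2. Thus $h=\sum_{i\ge0}\mathsf P_2^i\mathsf P_1h$ is bounded. Normalize it so that $\operatorname{ess\,sup}_Uh=1$.

**Step 2: The density is nearly constant on each core.** A typical run from $y\in U_a$ stays within $C\rho$ of $a$ and has $\eta\sum|X_i|^2\le\rho^2+o(1)$. By Lemma 2(b), $\Sigma_N=\beta$. Since $\eta N\to\infty$, the run comes within $o(1)$ of $a$, after which its loss stays below $L(a)+o(1)$. Hence $\zeta_N=N$.

Couple this run with one started from $a$, using the same $\chi_k$. At a minimum, (14) is a contraction. Outside an event of probability $e^{-c\Lambda}$, the runs are therefore within $e^{-c\Lambda}$ of each other at time $N-1$. By (10), their laws at time $N$ differ by at most $e^{-c\Lambda}$ in total variation.

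Put $h_a=\mathbb E_a[(h1_U)(\theta_N)]$. Equation (7) with $j=N$ and Lemma 3 give

$$h(y)=e^{\beta}h_a+O(e^{-c\Lambda})\quad\text{for almost every }y\in U_a. \tag{17}$$

**Step 3: Runs starting near the saddle.** Consider typical runs from points $y\to z$. Let $k_0\le N/2$ be the first exit time from a small fixed ball around $z$. By Lemma 2(a), $\eta k_0\to\infty$. Along a subsequence, $\theta_{k_0+\lfloor t/\eta\rfloor}$ converges locally uniformly to a nonconstant flow line $\gamma(t)$ that stays in the closed ball for $t\le0$. This flow line is a branch of $z$, so the first core visited is $U_a$ or $U_b$.

Suppose that it is $U_a$. On bounded time intervals, the sum of $r/\kappa$ in Lemma 2(b) differs by $o(1)$ from its integral along $\gamma$. The part before step $k_0-t/\eta$ is bounded, using Lemma 2(a), by
$$C\big(L(z)-L(\gamma(-t))\big)+o(1).$$
The part of the integral inside the core is $O(\rho^2)$. Letting $t\to\infty$ gives

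$$\Sigma_{\zeta_0}=\Psi_a-\frac\eta2\mathcal S_R(z)+\beta,\qquad \Psi_a:=\frac\eta2\mathcal S_R(a)+\int r(\gamma(t))\,dt. \tag{18}$$

The same holds for $b$. Since the sequence was arbitrary, the estimate is uniform. Note that $\Psi_a=\Phi(a,z)+\frac\eta4\mathcal S_R(a)$.

**Step 4: Balance of transitions.** Delete the edge $z$ from the tree. Let $V\supset U_a$ and $V'\supset U_b$ be the unions of the cores on its two sides. Let $\mathcal R$ be the set of paths that start in $V$, end in $V'$, and have no intermediate vertex in $U$.

Transitions from $V$ to $V'$ alternate with transitions back. In stationarity, the two kinds are therefore equally likely to begin at time zero. By (6),

$$\int_{\mathcal R}h(\omega_{\rm start})\,d\mathbb F=\int_{\mathcal R}h(\omega_{\rm end})\,e^{\Sigma(\omega)}d\mathbb F. \tag{19}$$

Let $\mathcal R_0\subset\mathcal R$ consist of the paths from $U_a$ to $U_b$ with $\Sigma(\omega)=\Psi_b-\Psi_a+\beta$. We show that, for a sufficiently large tolerance of the form allowed for $\beta$,

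$$\int_{\mathcal R\setminus\mathcal R_0}(1+e^\Sigma)\,d\mathbb F\le e^{-2L(z)/\varepsilon-c\Lambda},\qquad \mathbb F(\mathcal R)\ge e^{-2L(z)/\varepsilon-o(\Lambda)}. \tag{20}$$

**Step 5: The upper bound.** Every path in $\mathcal R$ has a step containing a point $x^*$ with $L(\varphi_1x^*)\ge L(z)$. Otherwise, applying $\varphi_1$ to the path and joining its ends to the minima would connect the two classes below height $L(z)$. Mark the first such step $(x,v)$, with endpoint $x_1$.

Reverse the portion of the path preceding this step. By (6), the measure of marked paths is dominated by

$$\mathbb F(dx,dv)\;e^{\Sigma(\omega^-)}\mathbb P_x(d\omega^-)\;\mathbb P_{x_1}(d\omega^+), \tag{21}$$

where both runs stop at $\zeta_0$.

Let $\ell^*\ge L(z)$ be the maximum loss on the marked step. We have $\ell^*\le L(x)+|X||v|+K|v|^2/2$ and $|X|^2\le2KL(x)$. Equation (5) and Young's inequality therefore give
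$$A(x,v)\ge(2-C\eta)\ell^*+\frac{|v|^2}{3\eta}.$$
After integrating out the two runs by (15), the density in (21) is at most
$$e^{o(\Lambda)}\,e^{-L(x)}\exp\Big(-\frac{(2-3\mu)\ell^*}\varepsilon-\frac{|v|^2}{3\eta\varepsilon}\Big).$$
Thus marked steps with $\ell^*>L(z)+\sqrt\eta$ or $|v|>\eta^{3/4}$ contribute at most $e^{-2L(z)/\varepsilon-c\sqrt\eta/\varepsilon}$.

The remaining marked steps have total mass at most $e^{-2L(z)/\varepsilon+o(\Lambda)}$. For them, (9) gives $\tau=o(\kappa)$. Moreover
$$L(z)\le L(\varphi_1x^*)\le L(x^*)\le L(z)+\sqrt\eta.$$
Every limit point of $x^*$ is thus critical at level $L(z)$, so $x,x_1\to z$ by Assumption 3.

If both runs are typical, Step 3 and the identity
$$\Sigma(\omega)=-\Sigma(\omega^-)+\tau+\Sigma(\omega^+)$$
show that $\omega\in\mathcal R_0$. The other pairs of runs have weight at most $e^{-c\Lambda}$, by Lemmas 2 and 3. This bounds $\mathbb F(\mathcal R\setminus\mathcal R_0)$. Exchanging $V$ and $V'$ and using (6) bounds the integral of $e^\Sigma$.

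**Step 6: The lower bound.** Let $q(y)=\mathbb P_y(\theta_{\zeta_1}\in V)$. Typical runs from a core return to that core, so $q=1-o(1)$ on $V$ and $q=o(1)$ on $V'$. The variation of $q$ is bounded by (10).

Moving along the two branches of $z$, we therefore find a point with loss at most $L(z)$ and $|q-\frac12|\le\frac1{10}$. On a ball of radius $\varepsilon^C$ around it, $\frac14\le q\le\frac34$. This ball misses $U$, and its $\nu$-measure is at least $e^{-2L(z)/\varepsilon-o(\Lambda)}$.

From each point of the ball, take a typical run that first enters $U$ in $V$ and another that first enters it in $V'$. Each event has probability at least $1/5$. Reverse the first run and append the second. The result lies in $\mathcal R$, and the reversal weight is at least $e^{-C\kappa}$ by Lemma 2(b). Each path is counted at most $N$ times. By (4), this proves the second bound in (20).

**Step 7: Basin masses.** Divide (19) by $\mathbb F(\mathcal R_0)$. Using (17), (20) and $h\le1$ on $U$, we obtain
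$$h_a=e^{\Psi_b-\Psi_a+\beta}h_b+O(e^{-c\Lambda}).$$
By the normalization and (17), some core has $h_a\ge e^{-o(\Lambda)}$. The last display propagates this bound along the finite tree. All additive errors are consequently relative errors of size $e^{-c\Lambda}=o(\kappa)$, and

$$\log(h_a/h_b)=\Psi_b-\Psi_a+\beta. \tag{22}$$

On $\mathcal B_a\setminus U_a$ we have $L\ge L(a)+\rho^2$. Equations (7) and (15) give $h\le e^{\mu L/\varepsilon+o(\Lambda)}$. This region therefore carries a fraction at most $e^{-c/\varepsilon}$ of the basin's mass, under both $\pi$ and $\pi^0$.

It remains to compare $\nu$ with the Gibbs weight on a core. By Laplace's method, uniformly for $0\le t\le2\eta$,
$$\frac d{dt}\log\int_{U_a}e^{-2L/\varepsilon+t|X|^2/(2\varepsilon)}d\mathrm{vol}=\frac14\mathcal S_R(a)+o(1).$$
Indeed, the rescaled measure tends to $\mathcal N(0,\frac12H(a)^{-1})$, and the left side is the mean of $|X|^2/(2\varepsilon)$. Integrating in $t$ gives

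$$\log\frac{\nu(U_a)}{\int_{U_a}e^{-2L/\varepsilon}d\mathrm{vol}}=\frac\eta4\mathcal S_R(a)+o(\eta)+O(\sigma). \tag{23}$$

Both errors are $o(\kappa)$. Equations (17), (22) and (23) give (16) with error $\beta$. The terms of (16) do not depend on $\rho$, so letting $\rho\to0$ after $\eta\to0$ proves (ii).

For (i), we may assume $\kappa\le1$. By (17) and (22), $h$ is constant on $U$ up to a factor $1+O(\kappa)$. The density of $\nu$ relative to $e^{-2L/\varepsilon}d\mathrm{vol}$ is at least $1-C\sigma$, and its Gibbs mean on $U$ is $1+O(\eta)$ by (23). Its mean absolute deviation from one is therefore $O(\eta)$. Both laws give mass at most $e^{-c/\varepsilon}$ to the complement of $U$, which proves (i). ∎

### 4.6 Corollary 1: Exponential Preference for Flat Basins

**Corollary 1 (Exponential Flatness Preference).** *In Theorem 1(ii), suppose that $L(a)=L(b)$, $\sigma=o(\eta^2)$ and $\eta B\to\infty$. Then*

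$$\frac1{\eta B}\log\frac{\pi(\mathcal B_a)}{\pi(\mathcal B_b)}\longrightarrow\frac{Q(b,z)-Q(a,z)}3.$$

*Let $\Delta=L(z)-L(a)$, and let $l$ be the length of the branch to $b$. The limit is positive if $\|H\|\le\lambda$ along the branch to $a$, with $\lambda<4\Delta/(3l^2)$.*

*Proof.* The limit follows from (3) and (16). The bound on $H$ gives $Q(a,z)\le\lambda^2\Delta$.

On the branch to $b$, let $g(s)=|X|$ as a function of arc length. Then $g$ vanishes at both ends, $\int g\,ds=\Delta$, and $|g'|\le|HX|/|X|$. Therefore

$$Q(b,z)\ge\int gg'^2ds=\frac49\int\big((g^{3/2})'\big)^2ds\ge\frac{16\max g^3}{9l}\ge\frac{16\Delta^3}{9l^4}>\lambda^2\Delta.\qquad∎$$

### 4.7 Corollary 2: Range of Validity of the Determinant Formula

**Corollary 2 (Sharp Thresholds).** *If $\eta B\to0$ and $\sigma=o(\eta/B)$, then $\|\pi-\pi^0\|_{\rm TV}\to0$ and (3) holds with $\pi$ in place of $\pi^0$. For minima $a,b$ joined by a separating saddle $z$, both conditions are sharp:*

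1. *If $\sigma=0$ and $Q(a,z)\ne Q(b,z)$, then (3) holds for $\pi$ exactly when $\eta B\to0$.*
2. *If $\eta B\to0$ and $D(a,z)\ne D(b,z)$, then it holds exactly when $\sigma=o(\eta/B)$.*

*Proof.* The two conditions together say that $\kappa\to0$, so sufficiency follows from Theorem 1. In case 1, the correction in (16) is a nonzero multiple of $\eta B$, up to $o(\eta B)+O(\eta)$. In case 2, it is a nonzero multiple of $\sigma B/\eta$, up to $o(\sigma B/\eta)+o(1)$. ∎

## 5 Results and Discussion

### 5.1 The Role of Riemannian Sharpness

For a flat metric, matched noise and fixed $B$, the logarithmic mass ratio differs from its Gibbs value by

$$\eta\Big[\frac{\mathcal S_R(b)-\mathcal S_R(a)}4+\frac B3\big(Q(b,z)-Q(a,z)\big)\Big]+o(\eta).$$

The trace proposed in [1] therefore does penalize a minimum, and the penalty comes from the finite step.

For large batches, path sharpness dominates. If a likelihood model reproduces the data distribution at a minimum, then $\nabla^2L=G$ there, so $\mathcal S_R=d$ and $\det H=1$. Neither local quantity distinguishes such minima, whereas $Q$ can.

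### 5.2 The $\eta/B$ Scaling Law

The limiting diffusion depends only on $\varepsilon=\eta/B$. Basin masses of the iteration also depend on $\eta B=\eta^2/\varepsilon$. Scaling $\eta$ and $B$ together therefore changes them substantially once $\eta$ is of order $\sqrt\varepsilon$, far below the stability limit of gradient descent.

Equivalently, for $\eta\ge\varepsilon$, the unadjusted Langevin algorithm has asymptotically correct mode weights when $\eta=o(\sqrt\varepsilon)$. No exponentially small step is needed, and the exponent $1/2$ cannot be improved in general.

## 6 Conclusion

We have proved the Fisher determinant formula for a discrete iteration, identified its range of validity, and computed its leading correction uniformly in the batch size. The correction is reparametrization-invariant and yields an exponential preference for flat basins when $\eta B\to\infty$. The proof compares transitions with their reversals, so it does not require either transition rate to be computed sharply.

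**Limitations.** The noise is Gaussian, as in the derivation in [1]. Higher cumulants of real mini-batch noise can change the leading exponents [9]. Plain SGD is covered only for nearly constant isotropic noise, and Section 3.3 shows that some such restriction is necessary. The dimension is fixed and critical points are nondegenerate. The $\mathcal S_R$ and Ricci terms are guaranteed to be resolved by the error bound only when $\kappa=O(\eta)$. We make no claim about generalization or about training times shorter than the mixing time.
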